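# Consistent and List-Decodable Covariance Estimation Against Noise-Oblivious Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study covariance estimation when the adversary corrupts the covariance *before* the Gaussian noise is drawn. The samples are independent vectors $x_i\sim N(0,S_i)$ in $\mathbb R^d$. A $1-\alpha$ fraction of the $S_i$ equal an unknown positive definite matrix $\Sigma$, and the others are arbitrary. For every fixed $\alpha<1/2$ and $\varepsilon>0$, we estimate $N(0,\Sigma)$ within total variation distance $\varepsilon$ using $O(d^C)$ samples and real arithmetic operations, where $C$ is an absolute constant. More generally, if $1-\alpha>1/(k+1)$, we output at most $k$ matrices, one of which is $\varepsilon$-accurate, with the same exponent $C$. Nothing is assumed about the condition number of $\Sigma$, or about the number, size or separation of the distinct corrupted covariances. The hidden constant is a tower of exponentials that depends only on $\alpha$ and $\varepsilon$, and it must be at least exponential in $1/\varepsilon$.

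With arbitrary outliers, error $\Omega(\alpha)$ is unavoidable, and statistical query algorithms for list-decoding need an exponent of $d$ that grows with $k$. Both barriers disappear in our model. As applications, we recover the heavy nonsingular components of an arbitrary, possibly continuous, mixture of centered Gaussians. We also solve list-decodable linear regression with centered Gaussian covariates to any fixed accuracy, when the adversary acts before the covariates and the noise are drawn.

# Chapter 1. Introduction

## 1.1 Background

An early example in robust statistics is Tukey's contaminated normal distribution [Tuk60], where most observations come from a Gaussian and the rest come from a Gaussian with the same mean and another variance. Huber [Hub64] replaced the second Gaussian by an arbitrary distribution.

**Definition 1.** *In Huber's contamination model, each sample comes from the true distribution with probability $1-\alpha$, and otherwise from a distribution chosen by an adversary.*

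For small $\alpha$, the covariance of a Gaussian can be estimated in this model to total variation error $\widetilde O(\alpha)$ in polynomial time [DKK+16]. There are two barriers to doing more. First, error $\Omega(\alpha)$ remains even with infinitely many samples [CGR18]. Second, suppose that the inliers are a small fraction $\rho$ of the data, so that we must output a list. Ivkov and Kothari [IK22] find a hypothesis whose total variation error is bounded away from $1$ in time $d^{\mathrm{poly}(1/\rho)}$, and statistical query algorithms need such an exponent [DKS17; DKP+21]. In time $\mathrm{poly}(d/\rho)$ one can get relative Frobenius error $\mathrm{poly}(1/\rho)$ [DKL+23], which gives no bound in total variation.

Li [Li23] showed that the first barrier disappears for mean estimation if the adversary is *noise-oblivious*: it changes the parameter of some samples, and the noise is drawn afterwards. This is also known as mean-shift contamination. One-dimensional rates, including those for an unknown common variance, are studied in [CJ10; KG25]. An efficient algorithm for Gaussians with identity covariance is given in [DIK+25], and other noise distributions are treated in [KKL+26; DIK+26]. In all of these works the corrupted parameter is a location. Li asked whether covariance estimation, linear regression and list-decoding have efficient algorithms against a noise-oblivious adversary.

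When the corrupted parameter is the covariance, we get Tukey's model in $d$ dimensions, with a separate adversarial covariance for every outlier. The closest algorithmic result is due to Anderson, Bafna, Buhai, Kothari and Steurer [ABB+24]. They cluster a finite mixture of well-separated centered Gaussians in time $d^{O(1)}f(1/w_{\min})$, where $w_{\min}$ is the smallest weight, and tolerate a fraction of outliers much smaller than $w_{\min}$. In our setting there may be as many components as samples. These components may overlap the true one and may carry most of the mass.

## 1.2 Our Results and Techniques

In our model, the adversary knows $\Sigma$ and chooses $S_1,\dots,S_n\succeq0$, at least $(1-\alpha)n$ of which equal $\Sigma$. The samples $x_i\sim N(0,S_i)$ are then drawn independently. Some restriction on the means is needed, since an adversary who could change both mean and covariance could create point masses and simulate Huber's model.

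**Theorem 1.1.** *There is an absolute constant $C$ such that for every integer $k\ge1$ and every $\varepsilon\in(0,1/2)$, there are a number $F=F(k,\varepsilon)$ and an algorithm with the following guarantee. Let $\Sigma\succ0$ and $1-\alpha\ge\frac1{k+1}+\varepsilon$. Given at least $Fd^C$ samples from the noise-oblivious model, the algorithm uses $Fd^C$ real arithmetic operations and outputs at most $k$ matrices. With probability at least $1-\varepsilon$, one of them satisfies*
$$d_{\rm TV}\big(N(0,\widehat\Sigma),N(0,\Sigma)\big)\le\varepsilon .$$

For $k=1$ this is a single estimate of arbitrary accuracy, for every $\alpha<1/2$. The threshold $1/(k+1)$ is optimal, since $k+1$ very different covariances can occur equally often. Our $F$ is a tower of exponentials of height $O(k^2)$ with $k/\varepsilon$ on top, so the content of the theorem is its dependence on $d$. Lemma 2.8 shows that $F$ cannot be polynomial.

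Our starting point is the fourth Hermite moment. In the direction of a matrix $A$, a component $N(0,I+D)$ contributes
$$\langle A,D\rangle^2+2\operatorname{tr}(ADAD).$$
For $A\succeq0$ this is nonnegative, so outliers cannot hide the inliers. The rank-one case, together with a condition on cross terms, is the basis of [ABB+24], and part 1 of our Lemma 3.4 is a robust analogue. Accuracy in total variation, however, calls for indefinite $A$ of high rank, and then the second term can cancel the signal. For example, it equals $-2\|A\|_F^2$ if $D^2=I$ and $AD=-DA$.

To remove this cancellation we use the characteristic function of a quadratic form $x^{\mathsf T}Bx$. Li [Li23, Chapter 5] tried the characteristic function of squared samples, without success, to speed up mean estimation. Here, deconvolving it gives a weight function whose expectation is nearly nonnegative under each relevant component, and which suppresses the components with large $\operatorname{tr}(BDBD)$. This restores positivity for $-B\preceq A\preceq B$. Three rounds of choosing $B$ suffice to find a matrix correlated with the error of the current estimate.

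The moments must first be bounded by filtering [DKK+16], which could destroy the Gaussian structure. We show that at a suitable threshold, the filter keeps or removes almost every component as a whole. The threshold comes from a pigeonhole argument like the one in the strong regularity lemma [AFK+00]. The use of reweighted moments to reduce the dimension follows [DIK+25].

# Chapter 2. Preliminaries

## 2.1 Notations

For a matrix, $\|A\|$, $\|A\|_F$ and $\|A\|_p$ are the operator, Frobenius and Schatten norms, and $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf T}B)$. Matrices are symmetric unless stated otherwise. Functions such as $A_+$, $|A|$, $\operatorname{sign}(A)$ and $\min(A,t)$ act on the eigenvalues. For $A,B\succeq0$ we have $\operatorname{tr}(ADBD)=\|A^{1/2}DB^{1/2}\|_F^2\ge0$.

We write $\mathbb E_S$ for expectation over $x\sim N(0,S)$, always with $D=S-I$. We write $d_{\rm TV}(S,S')$ for the distance between two centered Gaussians. We count operations on real numbers, and treat Gaussian sampling, eigendecomposition and the evaluation of explicit univariate functions as exact.

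**Fact 2.1.** *If $\pm A\preceq W$, then $A=W^{1/2}JW^{1/2}$ with $\|J\|\le1$. Hence*
$$\|A\|_p\le\|W\|_p,\qquad A^2\preceq\|W\|W,\qquad|\langle A,X\rangle|\le\langle W,|X|\rangle,\qquad|\operatorname{tr}(ADAD)|\le\operatorname{tr}(WDWD).$$

**Fact 2.2** ([DMR18])**.** *For $S,S'\succ0$, $d_{\rm TV}(S,S')\le\frac32\|S^{-1/2}S'S^{-1/2}-I\|_F$.*

## 2.2 Gaussian Polynomials

Define
$$y_A=x^{\mathsf T}Ax-\operatorname{tr}A,\qquad h_A=y_A^2-4y_{A^2}-2\|A\|_F^2 .$$
Since $\mathbb E_Sy_A=\langle A,D\rangle$ and $\operatorname{Var}_Sy_A=2\operatorname{tr}(ASAS)$, we have
$$\mathbb E_Sh_A=\langle A,D\rangle^2+2\operatorname{tr}(ADAD).\tag{2.1}$$
A measure $\nu$ of mass at most $1$ is *$\tau$-bounded* if $\int q^2d\nu\le\tau\,\mathbb E_Iq^2$ for all polynomials $q$ of degree at most $8$.

**Fact 2.3** ([CW01])**.** *If $q$ has degree at most $r$, then $\Pr_S[|q|<t(\mathbb E_Sq^2)^{1/2}]=O(rt^{1/r})$ for all $t>0$. In particular, $(\mathbb E_Sq^2)^{1/2}=O_r(\mathbb E_S|q|)$.*

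Let $\mathrm{He}_r(x)$ be the Hermite tensor of order $r$. Then $y_A=\langle\mathrm{He}_2,A\rangle$, $h_A=\langle\mathrm{He}_4,A\otimes A\rangle$ and $\mathbb E_I\langle\mathrm{He}_r,Y\rangle^2\le r!\|Y\|_F^2$. We write $\mathrm{He}_r[A]$ for the contraction of its first two indices with $A$.

**Fact 2.4.**

1. *If $\|A\|_F\le1$, then $y_A^2$ and $h_A^2$ are linear combinations, with $O(1)$ terms and $O(1)$ coefficients, of $1$ and the polynomials $\langle\mathrm{He}_{2r},A^{a_1}\otimes\dots\otimes A^{a_r}\rangle$ with $1\le r,a_j\le4$.*
2. *If $\|S-I\|_F\le R$ and $R\ge1$, then $N(0,S)$ is $O(R^8)$-bounded.*

*Proof.* Part 1 is Wick's product formula [Jan97]. The contractions form paths, which give powers of $A$, and cycles, which give factors $\operatorname{tr}A^j\in[-1,1]$ with $j\ge2$.

For part 2, expand $q^2$ in Hermite tensors. Its $L^2$ norm under $N(0,I)$ is $O(\mathbb E_Iq^2)$ by hypercontractivity. The odd tensors have mean zero under $N(0,S)$, and $\mathbb E_S\mathrm{He}_{2r}$ is the symmetrization of $(2r-1)!!\,D^{\otimes r}$. □

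## 2.3 Characteristic Function

Let $S,B\succeq0$. Diagonalizing $S^{1/2}BS^{1/2}$, we can write $S=\sum_js_js_j^{\mathsf T}$ with $s_j^{\mathsf T}Bs_l=\gamma_j\mathbf 1[j=l]$. Then $x=\sum_jg_js_j$ for independent standard Gaussians $g_j$, and
$$y_B=\langle B,D\rangle+\sum_j\gamma_j(g_j^2-1),\qquad SBS=\sum_j\gamma_js_js_j^{\mathsf T}.$$
For real $\lambda$, let $r_j=(1-2\mathrm i\lambda\gamma_j)^{-1}$. Note that $|r_j|\le1$, $\Re r_j>0$ and $|r_j-1|^2=4\lambda^2\gamma_j^2/(1+4\lambda^2\gamma_j^2)$. Multiplying the density by $e^{\mathrm i\lambda y_B}$ changes the variance of $g_j$ to $r_j$, which gives the following.

**Fact 2.5.** *With $a_{jl}=s_j^{\mathsf T}As_l$,*
$$\begin{aligned}
\varphi(\lambda):=\mathbb E_Se^{\mathrm i\lambda y_B}&=e^{\mathrm i\lambda\langle B,D\rangle}\prod_je^{-\mathrm i\lambda\gamma_j}r_j^{1/2},\\
\mathbb E_S[e^{\mathrm i\lambda y_B}y_A^2]&=\varphi(\lambda)\Big[\Big(\langle A,D\rangle+\sum_ja_{jj}(r_j-1)\Big)^2+2\sum_{j,l}a_{jl}^2r_jr_l\Big],\\
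\mathbb E_S[e^{\mathrm i\lambda y_B}\cos(v^{\mathsf T}x)]&=\varphi(\lambda)\exp\Big(-\tfrac12\sum_j(v^{\mathsf T}s_j)^2r_j\Big).
\end{aligned}$$

A random $\lambda$ is *$T$-triangular* if it has density $(1-|\lambda|/T)_+/T$. Its characteristic function is the Fejér kernel $\sin^2(Tt/2)/(Tt/2)^2\in[0,1]$. For $K,T\ge1$ and $\|B\|_F\le K$, define the real function
$$\kappa(y)=\mathbb E_\lambda\, e^{\lambda^2\|B\|_F^2+\mathrm i\lambda y}.\tag{2.2}$$
Two integrations by parts give $|\kappa(y)|+|\kappa'(y)|\le C_\kappa/(1+y^2)$, where $C_\kappa=e^{O(K^2T^2)}$.

## 2.4 Rough Estimation and Filtering

**Theorem 2.6** (from Theorem 1.2 in [DKL+23])**.** *Let $\rho\le1/2$. Suppose that at least a $\rho$ fraction of $m\ge\mathrm{poly}(d/\rho)$ points are i.i.d. from $N(0,\Sigma)$ with $\Sigma\succ0$, and the others are arbitrary. In time $\mathrm{poly}(m,d)$ one can output $O(1/\rho)$ matrices such that, with probability $0.9$, one of them, $H$, satisfies $\|H^{-1/2}\Sigma H^{-1/2}-I\|_F=O(\rho^{-4}\log(1/\rho))$.*

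Given weights $w_i\in[0,1]$ and a function $q$, a *filter step* multiplies each nonzero $w_i$ by $1-q(x_i)^2/\max_{j:w_j>0}q(x_j)^2$. The next fact is immediate.

**Fact 2.7.** *A filter step sets at least one more weight to zero. If $\sum_{i\in G}q(x_i)^2\le\eta\sum_iw_iq(x_i)^2$, then at most an $\eta$ fraction of the removed weight comes from $G$.*

## 2.5 Noise-Oblivious Contamination Model

**Definition 2.** *Let $\Sigma\succ0$. An $\alpha$-corrupted set of $n$ samples is generated as follows.*

1. *An adversary chooses $S_1,\dots,S_n\succeq0$, at least $(1-\alpha)n$ of which equal $\Sigma$. These indices are the inliers.*
2. *The samples $x_i\sim N(0,S_i)$ are drawn independently and given to the algorithm in random order.*

## 2.6 Lower Bound

The Fourier-matching construction for mean shifts [CJ10; KG25; DIK+26] also applies here.

**Lemma 2.8.** *Fix $\alpha\in(0,1/2)$ and $d=1$. As $\varepsilon\to0$, total variation error $\varepsilon$ with probability $0.9$ requires $\exp(\Omega(\alpha/\varepsilon))$ samples.*

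*Proof.* Choose $u=O(\varepsilon)$ with $d_{\rm TV}(1,e^u)>2\varepsilon$. Let $W$ be a real Schwartz function whose Fourier transform is $1$ on $[-1,1]$, and let $f(s)=TW(Ts)-TW(T(s-u))$. For a suitable $T=\Theta(\alpha/\varepsilon)$, the parts $f_+$ and $f_-$ have the same mass $a\le\alpha/2$.

Draw the numbers $\log S_i$ independently from $(\delta_0+f_-)/(1+a)$, or from $(\delta_u+f_+)/(1+a)$. Even clean data require $n\to\infty$, so with probability $1-o(1)$ these are valid instances with $\Sigma=1$ and $\Sigma=e^u$.

The difference of the two laws has a Fourier transform that vanishes on $[-T,T]$ and is bounded, together with its derivative. Now $\log x_i^2=\log S_i+\log g^2$ for a standard Gaussian $g$. The characteristic function of $\log g^2$ is $2^{\mathrm it}\Gamma(\frac12+\mathrm it)/\sqrt\pi$, and both it and its derivative are $O(e^{-|t|})$. By the inequality $\|p\|_{L^1}=O(\|\hat p\|_{L^2}+\|\hat p'\|_{L^2})$, the two laws of $x_i$ are at distance $O(e^{-T})$. Distinguishing them takes $\Omega(e^T)$ samples. □

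# Chapter 3. Algorithm for Robust Covariance Estimation

Let $\rho=1/(k+1)$. A *constant* may depend on $\rho$ and on the parameters of the lemma at hand, but never on $d$ or the $S_i$. The notation $O(\cdot)$ hides only absolute constants.

We split the data into a constant number of *batches*. Each has size $m$, a large constant times a fixed power of $d$. By Hoeffding's inequality we may assume that every batch has at least a $\rho+\varepsilon/2$ fraction of inliers. We condition on the assignment of indices to batches, which makes the batches independent, and every call to a procedure uses fresh batches. Our procedures take time polynomial in $m$. They succeed with a small constant probability and are repeated at the end. A procedure stops with failure if one of its steps is undefined.

Write $\Delta=\Sigma-I$, $D_i=S_i-I$ and $\mathbb E_i=\mathbb E_{S_i}$. For $G\subseteq[m]$, let $P_G=\frac1m\sum_{i\in G}N(0,S_i)$. Through Lemma 3.6 we assume $\|\Delta\|_F\le1$, so that $N(0,\Sigma)$ is $\tau_0$-bounded with $\tau_0=O(1)$.

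## 3.1 Preprocessing

We first bound the moments while keeping the data close to a mixture of centered Gaussians.

**Lemma 3.1.** *For every small $\eta>0$ there are $\bar\tau=\exp(\eta^{-O(1)})$ and a procedure that outputs a $\bar\tau$-bounded measure $\nu=\frac1m\sum_iw_i\delta_{x_i}$. With probability $\Omega(\eta)$, there is a set $G$ containing all inliers such that $P_G$ is $\bar\tau$-bounded and*
$$|\nu(\mathcal Z)-P_G(\mathcal Z)|\le\eta\tag{3.1}$$
*for all sets $\mathcal Z=\{p_1>0,\ p_2>0\}$ with $p_1,p_2$ polynomials of degree at most $4$.*

*Proof.* It suffices to prove (3.1) with $O(\eta)$. Let $f(\tau)$ be the largest value of $|G|/m$ over sets $G$ that contain the inliers and have $\tau$-bounded $P_G$. Put $\Lambda=\eta^{-18}$. Since $f$ is nondecreasing and at most $1$, some $\tau=\tau_0\Lambda^j$ with $0\le j\le1/\eta$ satisfies $f(\Lambda\tau)\le f(\tau)+\eta$.

The procedure guesses $j$. Starting from unit weights, it applies filter steps with a violating polynomial until $\nu$ is $(2\tau/\eta)$-bounded. Such a polynomial is found by an eigenvector computation. Assume that the guess is right, and let $G$ attain $f(\tau)$. Let the vector $u(x)$ list an $N(0,I)$-orthonormal basis of the polynomials of degree at most $8$. It has length $N=O(d^8)$. Put $M_i=\mathbb E_i[uu^{\mathsf T}]$.

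*Little weight is lost on $G$.* Let $G^\circ=\{i\in G:|u(x_i)|^2\le\tau N/\eta\}$. Since $\frac1m\sum_GM_i\preceq\tau I$, Markov's inequality gives $|G\setminus G^\circ|\le10\eta m$ with probability $0.9$. For $m\ge10N^2/\eta^2$, Chebyshev's inequality in Frobenius norm gives $\frac1m\sum_{G^\circ}u(x_i)u(x_i)^{\mathsf T}\preceq2\tau I$ with probability $0.9$. By Fact 2.7, $G^\circ$ then loses weight at most $\eta m$.

*Little weight is kept outside $G$.* Let $\tau'=\Lambda\tau/6$, and let $Y\succeq0$ minimize
$$\frac1m\sum_{i\notin G}e^{-\langle Y,M_i\rangle}+\tau'\operatorname{tr}Y .$$
Comparison with $Y=0$ gives $\operatorname{tr}Y\le1/\tau'$. First-order optimality gives $\frac1m\sum_{i\notin G}e^{-\langle Y,M_i\rangle}M_i\preceq\tau'I$. So for $G'=\{i\notin G:\langle Y,M_i\rangle\le1\}$, the measure $P_{G'}$ is $e\tau'$-bounded and $P_{G\cup G'}$ is $\Lambda\tau$-bounded. By the choice of $\tau$, $|G'|\le\eta m$.

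Let $Q=u^{\mathsf T}Yu$, a nonnegative polynomial of degree at most $16$ that does not depend on the samples. Each $i\notin G\cup G'$ has $\mathbb E_iQ>1$. By Fact 2.3 and Markov's inequality, with probability $0.9$ only $O(\eta m)$ of these indices have $Q(x_i)\le\eta^{16}$. On the other hand,
$$\int Q\,d\nu\le(2\tau/\eta)\operatorname{tr}Y\le12\eta^{17},$$
so $\nu(Q>\eta^{16})\le12\eta$.

Altogether, $\sum_i|w_i-\mathbf 1[i\in G]|=O(\eta m)$. The sets $\mathcal Z$ have VC dimension $O(d^4)$. The VC inequality, which needs only independence, shows that $\frac1m\sum_G\delta_{x_i}$ and $P_G$ agree within $\eta$ on all of them with probability $0.9$. □

The next lemma converts moments of $\nu$ into moments of the Gaussian components. Its errors do not depend on $\bar\tau$, which is much larger than $1/\eta$.

**Lemma 3.2.** *Assume (3.1). Let $p$ have degree at most $4$ and $\int p^2d\nu=O(1)$. Let $G_p=\{i\in G:\mathbb E_ip^2\le\eta^{-1/2}\}$. Then:*

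1. *$|G\setminus G_p|=O(\sqrt\eta\,m)$.*
2. *For every $G'\subseteq G_p$, $\ \frac1m\sum_{i\in G'}\mathbb E_i|p|=O(\sqrt{|G'|/m}+\eta^{1/4})$.*
3. *For every matrix $B$ and every smooth function $f$,*
$$\Big|\int f(y_B)\,p\,d\nu-\frac1m\sum_{i\in G_p}\mathbb E_i[f(y_B)\,p]\Big|=O(\eta^{1/4})\Big(\sup|f|+\int|f'|\Big).$$

*Proof.* By (3.1), $P_G(|p|>t)\le O(t^{-2})+2\eta$. For $i\in G\setminus G_p$, Fact 2.3 gives $|p|=\Omega(\eta^{-1/4})$ with probability at least $1/2$. This proves part 1.

Let $r(t)=\min(2\eta,\eta^{-1/2}t^{-2})$, whose integral over $t>0$ is $O(\eta^{1/4})$. For $G'\subseteq G_p$,
$$P_{G'}(|p|>t)\le\min\big(|G'|/m,\,O(t^{-2})\big)+r(t).$$
Integrating gives part 2.

The measures $\nu$ and $P_{G_p}$ differ on $\{y_B>s,\ \pm p>t\}$ by at most $O(\min(\sqrt\eta,t^{-2}))+r(t)$. Integrating over $t$ gives error $O(\eta^{1/4})$ for $f(y)=\mathbf 1[y>s]$, and likewise for $f=1$. Part 3 follows by writing $f(y)=f(-\infty)+\int f'(s)\mathbf 1[y>s]\,ds$. □

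## 3.2 Deconvolving a Quadratic Form

The following lemma concerns a single component. It says that at a high frequency, the term $\operatorname{tr}(ADAD)$ of (2.1) disappears. Fix $K,L,T\ge1$ and let $\xi>0$ be small. We write $o(1)$ for a quantity bounded by $e^{O(K^2T^2)}L^{O(1)}\xi^{\Omega(1)}$.

**Lemma 3.3.** *Let $S,B\succeq0$ satisfy $\|B\|_F\le K$, $\operatorname{Var}_Sy_B\le L$, $\|B\|\le\xi$ and $|\langle B^2,D\rangle|\le\xi$.*

1. *There are a number $z\ge0$ and a real random variable with mean $\langle B,D\rangle$, variance $2z^2$ and characteristic function $\psi$, such that*
$$e^{\lambda^2\|B\|_F^2}\varphi(\lambda)=(1+o(1))\,\psi(\lambda)\qquad\text{for }|\lambda|\le T.$$
*Moreover, $z^2=\operatorname{tr}(BDBD)+o(1)$, $\ \max_j\gamma_j\le z+o(1)$, and $|\psi(\lambda)|\le(1+4\lambda^2z^2)^{-1/4}$.*

2. *Suppose also that $E\succeq0$, $\pm A\preceq B+E$ and $\|A\|_F,\|E\|_F\le1$, and that each of*
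$$\|E\|,\quad\langle E,B\rangle,\quad|\langle A,B\rangle|,\quad\operatorname{tr}(EDED),\quad\operatorname{tr}(ESBS),\quad|\langle AB+BA,D\rangle|,\quad\mathbb E_S|y_{A^2}|$$
*is at most $\xi$. Then for $1\le|\lambda|\le T$,*
$$e^{\lambda^2\|B\|_F^2}\,\mathbb E_S[e^{\mathrm i\lambda y_B}h_A]=\psi(\lambda)\langle A,D\rangle^2+\big(O(|\lambda|^{-1/16})+o(1)\big)(1+\mathbb E_Sy_A^2).$$

*Proof.* We use the notation of Section 2.3. Let $W=B+E$, taking $A=E=0$ in part 1. Call $j$ *large* if $\gamma_j>\xi^{1/4}$, and *small* otherwise. Let $S_0=\sum_{\rm small}s_js_j^{\mathsf T}$ and $D_0=S_0-I$.

Since $\sum_j\gamma_j^2\le L$, there are at most $L\xi^{-1/2}$ large indices. Each has $s_j^{\mathsf T}Ws_j\le\sqrt L+2$, because $\|E^{1/2}SE^{1/2}\|\le\xi+\sqrt\xi$. By Fact 2.1, $B^2\preceq\xi W$ and $\pm(AB+BA)\preceq A^2+B^2\preceq3\xi W$. Therefore
$$\langle B^2,D_0\rangle=o(1),\qquad\langle AB+BA,D_0\rangle=o(1).\tag{3.2}$$

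*Part 1.* Let $s=\operatorname{tr}(BD_0BD_0)\ge0$ and $z^2=s+\sum_{\rm large}\gamma_j^2$. By (3.2),
$$\sum_{\rm small}\gamma_j^2=\operatorname{tr}(BS_0BS_0)=\|B\|_F^2+s+o(1).$$
In the same way, $\sum_j\gamma_j^2=\|B\|_F^2+\operatorname{tr}(BDBD)+o(1)$. This gives the formula for $z^2$, and clearly $\max_j\gamma_j\le z+\xi^{1/4}$.

A small index contributes the factor $\exp(-\lambda^2\gamma_j^2+O(|\lambda|^3\gamma_j^3))$ to $\varphi$, and $\sum_{\rm small}\gamma_j^3\le L\xi^{1/4}$. So we may take
$$\psi(\lambda)=e^{\mathrm i\lambda\langle B,D\rangle-\lambda^2s}\prod_{\rm large}e^{-\mathrm i\lambda\gamma_j}r_j^{1/2}.$$
This is the characteristic function of a Gaussian plus independent multiples of centered chi-squared variables. With $U=4\lambda^2s+\sum_{\rm large}|r_j-1|^2$, we have
$$|\psi(\lambda)|=e^{-\lambda^2s}\prod_{\rm large}(1+4\lambda^2\gamma_j^2)^{-1/4}\le\min\big\{e^{-U/4},\ (1+4\lambda^2z^2)^{-1/4}\big\}.\tag{3.3}$$

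*Part 2.* Put $\mu=\langle A,D\rangle$, $\ \sigma^2=\mathbb E_Sy_A^2=\mu^2+2\sum a_{jl}^2$, and $\zeta=\sum_ja_{jj}(r_j-1)$. The term $4y_{A^2}$ of $h_A$ contributes $o(1)$. By Fact 2.5 and part 1, it suffices to bound $|\psi(\lambda)\,\Xi|$ by the stated error, where
$$\Xi=2\mu\zeta+\zeta^2+2\sum_{j,l}a_{jl}^2r_jr_l-2\|A\|_F^2 .$$

We first bound $\zeta$. We have $|a_{jj}|\le\gamma_j+s_j^{\mathsf T}Es_j$ and $\sum_j\gamma_js_j^{\mathsf T}Es_j=\operatorname{tr}(ESBS)\le\xi$. Hence the small indices contribute $2\mathrm i\lambda\sum_{\rm small}a_{jj}\gamma_j+o(1)$ to $\zeta$. Here
$$\sum_{\rm small}a_{jj}\gamma_j=\operatorname{tr}(AS_0BS_0)=\langle A,B\rangle+\langle AB+BA,D_0\rangle+\langle A,D_0BD_0\rangle .$$
The first two terms are $o(1)$. The last has absolute value at most $s+\operatorname{tr}(ED_0BD_0)$, and
$$\operatorname{tr}(ED_0BD_0)^{1/2}\le\operatorname{tr}(ES_0BS_0)^{1/2}+\langle E,B\rangle^{1/2}\le2\sqrt\xi .$$
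The large indices contribute at most $2|\lambda|\sum_{\rm large}\gamma_j^2+o(1)$ to $|\zeta|$, and also at most $\sigma\sqrt U$ by Cauchy–Schwarz. For $|\lambda|\ge1$ we obtain two bounds:
$$|\zeta|\le2|\lambda|z^2+o(1),\qquad|\zeta|\le\sigma\sqrt U+U+o(1).\tag{3.4}$$

Suppose that $z>|\lambda|^{-3/4}$. The second bound gives $|\Xi|=O((1+\sigma^2)(1+U)^2)$, and (3.3) gives $|\psi(\lambda)|\le e^{-U/8}|\lambda|^{-1/16}$. This proves the claim.

Suppose that $z\le|\lambda|^{-3/4}$. The first bound gives $|\zeta|\le2|\lambda|^{-1/2}+o(1)$. As above, $\operatorname{tr}(EDBD)\le4\xi$, so $\operatorname{tr}(WDWD)=z^2+o(1)$. By Fact 2.1,
$$\sum_{j,l}a_{jl}^2=\|A\|_F^2+2\langle A^2,D\rangle+\operatorname{tr}(ADAD)=\|A\|_F^2+O(z^2)+o(1).$$
The matrix $\widehat W=(s_j^{\mathsf T}Ws_l)$ has the same nonzero eigenvalues as $W+W^{1/2}DW^{1/2}$. Since $\|W\|_3=o(1)$, we get $\|\widehat W\|_3\le z+o(1)$. Also, $\widehat W$ dominates both $\pm(a_{jl})$ and $\operatorname{diag}(\gamma_j)$. By Hölder's inequality,
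$$\Big|\sum_{j,l}a_{jl}^2(r_jr_l-1)\Big|\le4|\lambda|\sum_{j,l}a_{jl}^2\gamma_j\le4|\lambda|\,\|\widehat W\|_3^3\le4|\lambda|^{-5/4}+o(1).$$
Thus $|\Xi|\le(O(|\lambda|^{-1/2})+o(1))(1+\sigma)$, which proves the claim. □

## 3.3 Directions Invisible to the Moments

Let $\mathcal TA=(\langle X_l,A\rangle)_l$ be a linear map on symmetric matrices. Its *envelope* is $\bar B=(\sum_lX_l^2)^{1/2}$. The Hilbert–Schmidt norm of $\mathcal T$ equals $\|\bar B\|_F$, and
$$\pm A\preceq W\quad\Longrightarrow\quad|\mathcal TA|\le\langle W,\bar B\rangle .\tag{3.5}$$
Indeed, $|\mathcal TA|=\langle A,X\rangle$ for some $X=\sum_lc_lX_l$ with $|c|=1$. Cauchy–Schwarz gives $X^2\preceq\bar B^2$, so $|X|\preceq\bar B$ by operator monotonicity of the square root. Now apply Fact 2.1.

**Lemma 3.4.** *For $K\ge1$ and $\delta\in(0,1)$ there are constants $K'\ge1$ and $\beta>0$, and a procedure with the following guarantee. Given $B\succeq0$ with $\|B\|_F\le K$, it outputs a map $\mathcal T$ whose envelope satisfies $\|\bar B\|_F\le K'$. With probability at least $1/K'$, the following hold for all $E\succeq0$ with $\|E\|_F\le1$ and $\langle E,\bar B\rangle\le1$.*

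1. *$\operatorname{tr}(E\Delta E\Delta)\le\delta^2$ and $\operatorname{tr}(E\Delta B\Delta)\le\delta^2$.*
2. *If $\|B\|$, $\|E\|$ and $|\langle B,\Delta\rangle|$ are at most $\beta$, then $|\langle A,\Delta\rangle|\le\delta$ for every $A$ with $\|A\|_F\le1$, $\ \pm A\preceq B+E$ and $|\mathcal TA|\le1$.*

*Proof.* We choose $T$, $L$, $1/\xi$, $1/\eta$, $K'$, $1/\beta$ in this order, each sufficiently large given the previous ones. Let $\nu$ be the measure from Lemma 3.1, and let $\kappa$ be as in (2.2). Let $\eta\,\mathcal TA$ be the concatenation of
$$\langle A,B\rangle,\quad\int\arctan(y_B)\,y_A\,d\nu,\quad\int\kappa(y_B)\,\mathrm{He}_4[A]\,d\nu,\quad\int\mathrm{He}_{2r}[A]\,d\nu\ \ (r=1,2,3,4).$$
Since $\nu$ is $\bar\tau$-bounded, $\|\int f\,\mathrm{He}_r\,d\nu\|_F\le\sup|f|\sqrt{r!\,\bar\tau}$ for $r\le8$. So $\|\bar B\|_F\le K'$.

Assume that Lemma 3.1 succeeds. The rest of the proof is deterministic. Call $i\in G$ *near* if $\mathbb E_iy_B^2\le L$. For $L\ge2\tau_0K^2$, the inliers are near.

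*Part 1.* We have $0\preceq E^a\preceq E$ for $a\ge1$, so (3.5) gives $|\mathcal TE^a|\le1$. In particular, $\langle E,B\rangle\le\eta$. By Fact 2.4, $\int h_E^2d\nu$ and $\int y_E^2d\nu$ are $O(1)$. Lemma 3.2 with $p=h_E$ and $f=1$, together with (2.1), gives
$$\frac1m\sum_{i\in G_{h_E}}\Big(\langle E,D_i\rangle^2+2\operatorname{tr}(ED_iED_i)\Big)=O(\eta^{1/4}).\tag{3.6}$$
There are $O(\sqrt\eta\,m)$ indices in $G_{y_E}\setminus G_{h_E}$, and each has $|\langle E,D_i\rangle|\le\eta^{-1/4}$. Hence $\frac1m\sum_{G_{y_E}}|\langle E,D_i\rangle|=O(\eta^{1/8})$. Lemma 3.2 with $p=y_E$ and $f=\arctan$ now gives
$$\frac1m\sum_{i\in G_{y_E}}\operatorname{Cov}_i(\arctan y_B,\ y_E)=O(\eta^{1/8}).\tag{3.7}$$

For any $S$, sign symmetry and Gaussian integration by parts give
$$\operatorname{Cov}_S(\arctan y_B,\ y_E)=2\sum_j\gamma_j\,(s_j^{\mathsf T}Es_j)\ \mathbb E\frac{g_j^2}{1+y_B^2}\ \ge0 .$$
If $\mathbb E_Sy_B^2\le L$, the event $\{y_B^2\le4L,\ g_j^2\ge1/4\}$ has probability at least $1/3$. In that case the covariance is at least $\Omega(1/L)\operatorname{tr}(ESBS)$.

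By (3.6), (3.7) and Markov's inequality, all but $O(L\eta^{1/8}/\xi)\,m$ near indices satisfy
$$\operatorname{tr}(ED_iED_i)\le\xi,\qquad\operatorname{tr}(ES_iBS_i)\le\xi .\tag{3.8}$$
For small $\eta$ there are fewer than $\rho m$ exceptions, so (3.8) holds for $\Sigma$. Together with $\langle E,B\rangle\le\xi$, it gives $\operatorname{tr}(E\Delta B\Delta)\le4\xi$. This proves part 1.

*Part 2.* For $a\ge2$ we have $\|A^a\|_F\le\|A\|\le2\beta$, so $|\mathcal TA^a|\le1$. By Fact 2.4, $\int h_A^2d\nu=O(1)$. Lemma 3.2 gives
$$\frac1m\sum_{i\in G_{h_A}}\mathbb E_i[\kappa(y_B)h_A]=O(C_\kappa\eta^{1/4}),\qquad\frac1m\sum_{i\in G_{h_A}}\mathbb E_i|h_A|=O(1).\tag{3.9}$$
We split the first sum into three parts.

If $i$ is not near, Fact 2.3 gives $\Pr_i[|y_B|<L^{1/4}]=O(L^{-1/8})$, so $\mathbb E_i\kappa(y_B)^2=O(C_\kappa^2L^{-1/8})$. By Cauchy–Schwarz and Fact 2.3, its term is $O(C_\kappa L^{-1/16})\,\mathbb E_i|h_A|$. These indices contribute $O(C_\kappa L^{-1/16})$ in total.

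Call a near index *bad* if $S_i$ violates a hypothesis of Lemma 3.3. Each $Y\in\{B^2,\ AB+BA,\ A^2\}$ has $\|Y\|_F=O(K\beta)$, so $\int y_Y^2dP_G=O(\bar\tau K^2\beta^2)$. For small $\beta$, all but $\eta m$ indices of $G$ therefore have $\mathbb E_i|y_Y|\le\xi$ for all three $Y$. With (3.8), this shows that there are $O(L\eta^{1/8}/\xi)\,m$ bad indices. By part 2 of Lemma 3.2, they contribute $O(C_\kappa(L\eta^{1/8}/\xi)^{1/2})$.

For each remaining index, average part 2 of Lemma 3.3 over a $T$-triangular $\lambda$. The range $|\lambda|<1$ has probability at most $2/T$, and $\mathbb E_iy_A^2\le\mathbb E_i|h_A|+6$. Thus
$$\mathbb E_i[\kappa(y_B)h_A]=\langle A,D_i\rangle^2\,\mathbb E_\lambda\psi_i(\lambda)+O\big(T^{-1/16}+e^{K^2}/T+o(1)\big)(1+\mathbb E_i|h_A|).$$
Here $\mathbb E_\lambda\psi_i(\lambda)\ge0$, because it is the expectation of the Fejér kernel at a real random variable.

The inliers are among the remaining indices, since they share one covariance and fewer than $\rho m$ near indices are bad or outside $G_{h_A}$. For them $\operatorname{tr}(B\Delta B\Delta)\le\beta^2$ and $|\langle B,\Delta\rangle|\le\beta$, so $\mathbb E_\lambda\psi_i(\lambda)=1+o(1)\ge1/2$. By (3.9),
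$$\frac\rho2\langle A,\Delta\rangle^2\le O\Big(T^{-1/16}+\frac{e^{K^2}}T+C_\kappa L^{-1/16}+o(1)+C_\kappa\big(L\eta^{1/8}/\xi\big)^{1/2}\Big).$$
With our order of choices, the right side is at most $\rho\delta^2/2$. □

## 3.4 Near-Identity Case

To apply Lemma 3.4, we split a matrix into a part dominated by a given $C\succeq0$ and a part nearly orthogonal to it.

**Lemma 3.5.** *Let $C\succeq0$. Every square matrix $N$ is a sum $Z+Y$ of square matrices (none of them necessarily symmetric) with*
$$ZZ^{\mathsf T}\preceq C,\qquad\langle YY^{\mathsf T},C\rangle\le\|N\|_4^4,\qquad\|Y\|_4\le\|N\|_4,\qquad\|Y\|\le\|N\|.$$

*Proof.* Let $E=(NN^{\mathsf T}-C)_+$. Then $\|E\|\le\|N\|^2$, and
$$\|E\|_F^2+\langle E,C\rangle=\langle E,NN^{\mathsf T}\rangle\le\|E\|_F\|N\|_4^2.$$
So $\|E\|_F\le\|N\|_4^2$ and $\langle E,C\rangle\le\|N\|_4^4$. Since $NN^{\mathsf T}\preceq C+E$, Douglas's lemma [Dou66] gives $N=C^{1/2}J_1+E^{1/2}J_2$ with $\|J_1\|,\|J_2\|\le1$. Take these two terms as $Z$ and $Y$, so that $YY^{\mathsf T}\preceq E$. □

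**Lemma 3.6.** *For every $\varepsilon_0>0$ there are a constant $\omega>0$ and a procedure such that, if $\varepsilon_0\le\|\Delta\|_F\le1$, then with probability at least $\omega$ it outputs $X$ with $\|X\|_F=1$ and $\langle X,\Delta\rangle\ge\omega$.*

*Proof.* We build a list of constant size, consisting of matrices of bounded Frobenius norm. With constant probability, one of them has inner product with $\Delta$ bounded away from zero. The procedure normalizes a random member and gives it a random sign. The list is the union of two lists, which handle the cases $\|\Delta\|\le\beta_0$ and $\|\Delta\|>\beta_0$, for a constant $\beta_0$ fixed in the first case. Assume that all five calls to Lemma 3.4 below succeed.

*Case 1: $\|\Delta\|\le\beta_0$.* Let $\delta=\varepsilon_0/48$. Writing $K'(K,\delta)$ for the constant of Lemma 3.4, set
$$K_1=K'(1,\delta),\quad K_2=K'(K_1,\delta),\quad K_*=2K_1+K_2^2,\quad K_3=K'\big(K_*,\ \delta/(2K_*)\big).$$
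Let $\beta$ be the least of the three corresponding values. We call the lemma three times with these parameters, obtaining maps $\mathcal T_j$ with envelopes $\bar B_j$.

1. Call it with $B=0$, and set $C_1=\min(\bar B_1,\beta/3)$.
2. Call it with $B=C_1$, and set $C_2=\min(K_2\bar B_2,\beta/3)$.
3. Call it with $B=C_3:=2C_1+C_2$. Note that $\|C_3\|\le\beta$ and $\|C_3\|_F\le K_*$.

Put $C_1$ and $C_3$ in the list. We may assume that $|\langle C_1,\Delta\rangle|$ and $|\langle C_3,\Delta\rangle|$ are at most $\beta$, since otherwise we are done.

Let $A=\Delta/(12\|\Delta\|_F)$, so that $\langle A,\Delta\rangle\ge4\delta$. Write $A=NJN^{\mathsf T}$ with $N=|A|^{1/2}$ and $J=\operatorname{sign}(A)$. By Lemma 3.5, split $N=Z_1+Y_1$ using $C_1$, and then $Y_1=Z_2+Y_2$ using $C_2$. Then $A=A_1+A_2+A_3$, where
$$A_1=Y_1JY_1^{\mathsf T},\qquad A_2=Z_1JY_2^{\mathsf T}+Y_2JZ_1^{\mathsf T},\qquad A_3=Z_1JZ_1^{\mathsf T}+Z_1JZ_2^{\mathsf T}+Z_2JZ_1^{\mathsf T}.$$
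Let $E_j=Y_jY_j^{\mathsf T}$. We have $\|E_j\|_F\le1/12$, $\ \|E_j\|\le\beta_0/\varepsilon_0$ and $\langle E_j,C_j\rangle\le1/144$. Since $\|Z_1\|_4\le2\|N\|_4$, the matrices $Z_1Z_1^{\mathsf T}$, $A_1$ and $A_2$ have Frobenius norm at most $1/3$.

The positive semidefinite matrices $\bar B_1-C_1$ and $K_2\bar B_2-C_2$ have traces at most $3K_1^2/\beta$ and $3K_2^4/\beta$. So we can fix $\beta_0$ small enough that
$$\|E_j\|\le\beta,\qquad\langle E_1,\bar B_1\rangle\le\tfrac12,\qquad\langle E_2,K_2\bar B_2\rangle\le\tfrac12 .$$

Now $\pm A_1\preceq E_1$. Hence $|\mathcal T_1A_1|\le1$ by (3.5), and Lemma 3.4 gives $|\langle A_1,\Delta\rangle|\le\delta$. Next, $\pm A_2\preceq tZ_1Z_1^{\mathsf T}+E_2/t$ for every $t>0$. Taking $t=1$ gives $\pm A_2\preceq C_1+E_2$. Taking $t=1/K_2$ in (3.5) gives $|\mathcal T_2A_2|\le\frac13+\frac12$. Hence $|\langle A_2,\Delta\rangle|\le\delta$. It follows that
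$$\langle A_3,\Delta\rangle\ge2\delta,\qquad\text{and}\qquad A_3\in\mathcal K:=\{M:\pm M\preceq C_3\}.$$

Let $V$ be the span of the right singular vectors of $\mathcal T_3$ with singular value above $1/2$. It is a space of matrices of dimension at most $4K_3^2$. Let $\theta=1/(2K_3)$. For each $X$ in a $\theta$-net of the unit ball of $V$, add to the list the matrix
$$M_X=C_3^{1/2}\operatorname{sign}\big(C_3^{1/2}XC_3^{1/2}\big)\,C_3^{1/2},$$
which maximizes $\langle X,\cdot\rangle$ over $\mathcal K$.

All members of $\mathcal K$ have Frobenius norm at most $K_*$. So for every unit $X'\in V$, the nearest net point $X$ satisfies $\langle X',A_3-M_X\rangle\le2\theta K_*$. By the separation theorem, there is a convex combination $M$ of the $M_X$ such that the projection of $M-A_3$ to $V$ has norm at most $2\theta K_*$.

The matrix $A'=(M-A_3)/(2K_*)$ has $\|A'\|_F\le1$, $\ \pm A'\preceq C_3$ and $|\mathcal T_3A'|\le K_3\theta+\frac12=1$. Lemma 3.4 with $E=0$ gives $|\langle M-A_3,\Delta\rangle|\le\delta$. Thus $\langle M,\Delta\rangle\ge\delta$, and some $M_X$ has $\langle M_X,\Delta\rangle\ge\delta$.

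*Case 2: $\|\Delta\|>\beta_0$.* Now let $\delta=\beta_0/8$. Call Lemma 3.4 with $B=0$, and let $\Pi_1$ project onto the span of the eigenvectors of the envelope with eigenvalue above $1$. Call it again with $B=\Pi_1$. Let $\Pi_2$ project onto the span of the range of $\Pi_1$ and the eigenvectors of the new envelope with eigenvalue above $1$. Both ranks are bounded by constants.

Apply part 1 of the lemma with $E=vv^{\mathsf T}$ for unit vectors $v$. The first call gives $\|(I-\Pi_1)\Delta(I-\Pi_1)\|\le\delta$, and the second gives $\|\Pi_1\Delta(I-\Pi_2)\|\le\delta$. Hence $\|\Delta(I-\Pi_2)\|\le2\delta$ and $\|\Pi_2\Delta\Pi_2\|\ge\beta_0/2$. It suffices to list an orthonormal basis of the symmetric matrices supported on the range of $\Pi_2$. □

We now drop the assumption $\|\Delta\|_F\le1$.

**Lemma 3.7.** *For $R\ge1$ and $\varepsilon_1>0$ there is a procedure such that, if $\|\Sigma-I\|_F\le R$, then with constant probability it outputs $\widehat\Sigma$ with $\|\widehat\Sigma-\Sigma\|_F\le\varepsilon_1$.*

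*Proof.* Let $r=2R+1$ and $\Sigma_0=I$. Suppose that $\varepsilon_1<\|\Sigma_t-\Sigma\|_F\le R$. Then $\Sigma_t\preceq rI$. Replace each fresh sample $x$ by $(x+g)/\sqrt r$, with an independent $g\sim N(0,rI-\Sigma_t)$. The result is again an instance of our model, with $\Delta=(\Sigma-\Sigma_t)/r$.

Apply Lemma 3.6 with $\varepsilon_0=\varepsilon_1/r$, and set $\Sigma_{t+1}=\Sigma_t+\omega X$. If the call succeeds, the squared distance to $\Sigma$ drops by at least $\omega^2$. So with constant probability some $\Sigma_t$ with $t\le R^2/\omega^2$ is accurate. Output $\Sigma_t$ for a random $t$ in this range. □

## 3.5 General Case

A small Frobenius error is not enough when $\Sigma$ has tiny eigenvalues. We show that every tiny eigenvalue we discover lets us discard a constant fraction of a reference batch. This bounds the number of rounds independently of the condition number.

**Lemma 3.8.** *For every $\varepsilon_2>0$ there is a procedure that, for every $\Sigma\succ0$, outputs with constant probability a matrix $\widehat\Sigma\succ0$ with $d_{\rm TV}(\widehat\Sigma,\Sigma)\le\varepsilon_2$.*

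*Proof.* Apply Theorem 2.6 and whiten by a random member of its list. With constant probability we then have $\|\Sigma-I\|_F\le R_0=\mathrm{poly}(1/\rho)$.

Reserve one batch $x_1,\dots,x_m$. With high probability, for all polynomials $q$ of degree at most $2$, the average of $q^2$ over its inliers is within a factor $2$ of $\mathbb E_\Sigma q^2$. We keep weights $w_i$ on this batch, initially $1$. Every update will take at most a $\rho/100$ fraction of the removed weight from inliers, so the inliers always keep 99% of their weight. By Cauchy–Schwarz,
$$M:=\frac1m\sum_iw_ix_ix_i^{\mathsf T}\ \succeq\ \rho\big(\tfrac12-\sqrt{0.06}\big)\Sigma\ \succeq\ \frac\rho4\Sigma .$$

Let $H=\min(8M/\rho,1)$, $\ \Sigma'=H^{-1/2}\Sigma H^{-1/2}$ and $z_i=H^{-1/2}x_i$. Let $U$ be the span of the eigenvectors of $H$ with eigenvalue below $1$. On $U$, the quadratic form of $\Sigma$ is at most half that of $H$. Hence $\dim U\le4R_0^2$ and $\|\Sigma'\|\le R_0+2$. The matrices $\Sigma'$ and $\Sigma$ have the same block on $U^\perp$, and the rest of $\Sigma'-I$ has rank at most $2\dim U$. So $\|\Sigma'-I\|_F\le R=O(R_0^2)$. By Fact 2.4, $N(0,\Sigma')$ is $\tau_1$-bounded for a constant $\tau_1$. Put $\tau=200\tau_1/\rho$.

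As long as some quadratic $q$ has $\frac1m\sum_iw_iq(z_i)^2>\tau\,\mathbb E_Iq^2$, apply a filter step and recompute $H$. By Fact 2.7 these updates are allowed, and there are at most $m$ of them in total. When no such $q$ exists, every unit vector $v$ satisfies
$$\frac1m\sum_iw_i(v^{\mathsf T}z_i)^4\le3\tau,\qquad\frac1m\sum_iw_i(v^{\mathsf T}z_i)^2\ge\frac\rho8,$$
where the second inequality uses $H\preceq8M/\rho$. By Cauchy–Schwarz, the points with $(v^{\mathsf T}z_i)^2\ge\rho/16$ have weight at least $cm$, where $c=(\rho/16)^2/(3\tau)$.

At this point let $\xi=\min(\varepsilon_2/2,\ c\rho^2/6400)$. Run Lemma 3.7 with accuracy $\xi^2$ on fresh samples whitened by $H$, obtaining $\widetilde\Sigma$, and assume that it succeeds.

- If $\widetilde\Sigma\succeq\xi I$, output $H^{1/2}\widetilde\Sigma H^{1/2}$, mapped back to the original coordinates. It is accurate by Fact 2.2.
- Otherwise the bottom eigenvector $v$ of $\widetilde\Sigma$ has $v^{\mathsf T}\Sigma'v\le2\xi$. Set $w_i=0$ whenever $(v^{\mathsf T}z_i)^2\ge\rho/16$, recompute $H$, and return to filtering.

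In the second case we remove weight at least $cm$, of which at most $64\xi m/\rho\le\rho cm/100$ comes from inliers. So this update is allowed, and it occurs at most $1/c$ times. All calls to Lemma 3.7 therefore succeed together with constant probability. □

## 3.6 Shortening the List

Repeating Lemma 3.8 gives a long list that contains an accurate candidate. To shorten it, we test how much of the mixture sits at each candidate. Call positive definite matrices *$\varepsilon_3$-separated* if $\|\Sigma_j^{-1/2}\Sigma_l\Sigma_j^{-1/2}-I\|_F\ge\varepsilon_3$ for all $j\ne l$.

**Lemma 3.9.** *For $\varepsilon_3,\delta\in(0,1)$ there is a constant $C_*$ with the following property. Given $\varepsilon_3$-separated matrices $\Sigma_0,\dots,\Sigma_k$, one can construct and evaluate in polynomial time randomized functions $f_0,\dots,f_k$, bounded by $C_*$, such that for every $S\succeq0$,*
$$\mathbb E_Sf_j\ge-\delta,\qquad\sum_j\mathbb E_Sf_j\le1+\delta,\qquad\mathbb E_{\Sigma_j}f_j\ge1-\delta .$$

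*Proof.* It suffices to get errors $O(k\delta)$. Given $\beta\in(0,1]$, we will choose $N$, $H$, $L$, $1/\xi$, $1/\beta'$ in this order, each sufficiently large, with $\beta'\le\beta/3$.

Consider the metric $\max_v|\log(v^{\mathsf T}\Sigma_jv/v^{\mathsf T}\Sigma_lv)|$. Start at $\beta=1$ and iterate the map $\beta\mapsto\beta'$. One of the first $k^2+1$ intervals $(\beta',\beta]$ contains no pairwise distance, and we fix it. Being within distance $\beta'$ is then an equivalence relation. Choose a representative of each class. When we treat a class, we use coordinates in which its representative is $I$, so its members satisfy $\|\Sigma_j-I\|\le2\beta'$.

*Separating the classes.* For each pair of representatives, fix a linear form that attains their distance. For a class $c$, let $U$ be the span of the at most $k$ forms involving it, or any line if there is only one class. Draw a uniform unit vector $v\in U$, and define
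$$b(s)=\big(1-(e^{-s/2}-e^{-1/2})^2\big)^N=\sum_{l=0}^{2N}c_le^{-ls/2},\qquad g(x)=\sum_{l=0}^{2N}c_l\cos(\sqrt l\,v^{\mathsf T}x).$$
Here $\sum_l|c_l|\le3^N$. Put $p_c(S)=\mathbb E_v\,b(v^{\mathsf T}Sv)\in[0,1]$.

Suppose that $|u^{\mathsf T}Du|>\beta/4$ for some unit $u\in U$. Fact 2.3, applied to a Gaussian vector in $U$, gives $|v^{\mathsf T}Dv|\ge\beta\cdot\mathrm{poly}(\delta/k)$ with probability $1-\delta/2$. So $p_c(S)\le\delta$ for large $N$. Since representatives are more than $\beta$ apart, such a $u$ exists for all classes but at most one. Hence
$$\sum_cp_c(S)\le1+k\delta .\tag{3.10}$$

*Separating within a class.* For each pair of members, take the positive or negative part of $\Sigma_j-\Sigma_l$, whichever has the larger Frobenius norm. Normalize it to a matrix $B_{jl}\succeq0$ of Frobenius norm $1$. Then $|\langle B_{jl},\Sigma_j-\Sigma_l\rangle|\ge\varepsilon_3/4$ and $\|B_{jl}\|\le16\beta'/\varepsilon_3$.

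Let $B=\sum t_{jl}B_{jl}$, where each $t_{jl}\in(0,1]$ is a multiple of $1/(k^2+1)$, and let $u_j=\langle B,\Sigma_j-I\rangle$. When the other coefficients are fixed, at most one value of $t_{jl}$ makes $|u_j-u_l|<\varepsilon_3/(20k^2)$. By a union bound, some choice avoids this for all pairs, and we find it by enumeration. Note that $\|B\|_F\le K:=k^2$. For a class with one member, $B=0$.

Draw $h$ uniformly from $\{H+1,\dots,2H\}$, and let $\lambda$ be $2^h$-triangular. Put $T=4^H$ and $\Phi(t)=\mathbb Ee^{\mathrm i\lambda t}\in[0,1]$. For large $H$,
$$\sum_{j\in c}\Phi(t-u_j)\le1+\delta\qquad\text{for all }t.\tag{3.11}$$
Define $\kappa$ by (2.2) with this $\lambda$, let $\chi(t)=(1-|t|/\xi)_+$, and set
$$f_j(x)=g(x)\,\kappa(y_B-u_j)\,\chi(y_{B^2}).$$
We claim that for every $S$ there are a number $\chi_S\in[0,1]$ and a real random variable $Z_S$ such that
$$\big|\,\mathbb E_Sf_j-p_c(S)\,\chi_S\,\mathbb E\Phi(Z_S-u_j)\,\big|\le\delta\qquad\text{for all }j\in c.\tag{3.12}$$

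If $\operatorname{Var}_Sy_B>L$, Fact 2.3 gives $|\mathbb E_Sf_j|=O(3^NC_\kappa L^{-1/8})$, and we take $\chi_S=0$. Otherwise $\operatorname{Var}_Sy_{B^2}\le\|B\|^2L$. So we may replace $\chi(y_{B^2})$ by $\chi_S=\chi(\langle B^2,D\rangle)$, at a cost of at most $3^NC_\kappa\|B\|\sqrt L/\xi$, which is small by the choice of $\beta'$.

If $\chi_S=0$ we are done. If not, part 1 of Lemma 3.3 applies, and we let $Z_S$ have characteristic function $\psi$. For fixed $v$, Fact 2.5 gives
$$\mathbb E_S[g\,e^{\mathrm i\lambda y_B}]=\varphi(\lambda)\,b(\sigma_\lambda),\qquad\sigma_\lambda=\sum_l(v^{\mathsf T}s_l)^2r_l .$$
We have $\sigma_0=v^{\mathsf T}Sv$, $\ \Re\sigma_\lambda\ge0$ and $|\sigma_\lambda-\sigma_0|\le2|\lambda|\sigma_0\max_l\gamma_l$. Since $te^{-t}$ is bounded for $t\ge0$, it follows that
$$|b(\sigma_\lambda)-b(\sigma_0)|=O(3^N)\min\big(1,\ |\lambda|\max_l\gamma_l\big).$$
By the bounds in part 1 of Lemma 3.3,
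$$e^{\lambda^2\|B\|_F^2}\,\mathbb E_S[g\,e^{\mathrm i\lambda y_B}]=\psi(\lambda)\,b(v^{\mathsf T}Sv)+O(3^N)\Big(\min\big(|\lambda|z,\ (|\lambda|z)^{-1/2}\big)+o(1)\Big).$$
Write $\lambda=2^h\lambda_0$. For any $\lambda_0$ and $z$, the minimum sums to $O(1)$ over $h$, so its expectation is $O(1/H)$. Multiplying by $e^{-\mathrm i\lambda u_j}$ and averaging over $\lambda$ and $v$ proves (3.12).

The first two conclusions follow from (3.10)–(3.12). For $S=\Sigma_j$ we have $\operatorname{Var}_Sy_B=O(K^2)\le L$. For small $\xi$ and $\beta'$, the numbers $p_c(S)$ and $\chi_S$ are close to $1$, while $Z_S$ has mean $u_j$ and variance $o(1)$. This gives the third conclusion. □

*Proof of Theorem 1.1.* Let $\varepsilon_3=\varepsilon/3$ and $\delta=\varepsilon/20$, and take $C_*$ from Lemma 3.9. Run Lemma 3.8 with $\varepsilon_2=\min(\varepsilon/2,\delta/C_*)$ a large constant number of times. With probability $1-\varepsilon/3$, some resulting candidate $\Sigma^*$ has $d_{\rm TV}(\Sigma^*,\Sigma)\le\varepsilon_2$.

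While there are $k+1$ candidates that are $\varepsilon_3$-separated, build their tests and average each test over a fresh batch. Delete the candidate with the smallest average. By Hoeffding's inequality, with probability $1-\varepsilon/3$ all these averages are within $\delta$ of their expectations. The smallest average is then at most $\rho+2\delta$. The average for $\Sigma^*$ is at least
$$(\rho+\varepsilon/2)(1-3\delta)-2\delta>\rho+2\delta,$$
so $\Sigma^*$ is never deleted.

At the end, output a maximal $\varepsilon_3$-separated set of candidates. It has at most $k$ members. By maximality and Fact 2.2, one of them is within $\varepsilon/2$ of $\Sigma^*$, and hence within $\varepsilon$ of $\Sigma$. The remaining failure probability $\varepsilon/3$ covers the split into batches.

The algorithm uses a constant number of batches, and all its matrices and tensors have $d^{O(1)}$ entries with an absolute exponent. Each choice of a constant in Sections 3.1–3.5 costs a bounded number of exponentials, and there are boundedly many such choices. Lemma 3.9 iterates a map of the same kind $O(k^2)$ times. This gives the stated bound on $F$. □

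# Chapter 4. Applications

## 4.1 Heavy Components of Arbitrary Mixtures

In contrast to [ABB+24], the following result needs neither separation nor a finite number of components.

**Corollary 4.1.** *Let $\pi$ be any probability measure on $d\times d$ positive semidefinite matrices. From i.i.d. samples of $\int N(0,S)\,d\pi(S)$, one can compute at most $k$ matrices using $F'(k,\varepsilon)\,d^{O(1)}$ samples and operations. With probability $1-\varepsilon$, every $\Sigma\succ0$ with $\pi(\{\Sigma\})\ge\frac1{k+1}+\varepsilon$ is within total variation distance $\varepsilon$ of one of them.*

*Proof.* There are at most $k$ such atoms. With probability $1-\varepsilon/2$, each has frequency at least $\frac1{k+1}+\frac\varepsilon2$ among the latent covariances. Condition on these covariances, apply Theorem 1.1 with parameter $\varepsilon/(2k)$, and take a union bound. □

## 4.2 Mixed Linear Regression

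Mixtures of linear regressions with standard Gaussian covariates and a common noise level can be learned in total variation, in time polynomial in the dimension and the number of components [CQW26]. Our theorem recovers a heavy regressor when there is no bound on the number of other components, each of which has its own covariate covariance and noise level.

**Corollary 4.2.** *An adversary chooses triples $(\Gamma_i,\ell_i,\sigma_i)$. At least a $\frac1{k+1}+\varepsilon$ fraction of them equal an unknown $(\Gamma,\ell,\sigma)$ with $\Gamma\succ0$ and $\sigma>0$. Afterwards, $x_i\sim N(0,\Gamma_i)$ and $y_i=\langle\ell_i,x_i\rangle+N(0,\sigma_i^2)$ are drawn independently. Using $F'(k,\varepsilon)\,d^{O(1)}$ samples and operations, one can output at most $k$ vectors such that, with probability $1-\varepsilon$, one of them satisfies $|\Gamma^{1/2}(\hat\ell-\ell)|\le\varepsilon\sigma$.*

*Proof.* The pairs $(x_i,y_i)$ follow our model in dimension $d+1$. Apply Theorem 1.1 with parameter $c\varepsilon$ for a small absolute constant $c$. For each candidate, output its least-squares coefficient $\hat\ell=\widehat\Sigma_{xx}^{-1}\widehat\Sigma_{xy}$.

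In the coordinates $(\Gamma^{-1/2}x,\ (y-\langle\ell,x\rangle)/\sigma)$, the true covariance is $I$ and this coefficient becomes $\Gamma^{1/2}(\hat\ell-\ell)/\sigma$. Comparing one-dimensional marginals shows that the accurate candidate has $\|\widehat\Sigma-I\|=O(c\varepsilon)$ in these coordinates. So its coefficient has norm $O(c\varepsilon)$. □

The adversary here does not see the covariates, so the corollary does not cover the max-affine regression model of [Li23].

# Chapter 5. Future Work

The main question is the true size of $F$. Even for $k=1$, there is a large gap between our tower and the lower bound of Lemma 2.8. Is there an algorithm with cost $\exp(\mathrm{poly}(k/\varepsilon))\,d^{O(1)}$? A first step would be to preserve the mixture structure without the exponentially large threshold of Lemma 3.1.

Our proof also relies on the Gaussian identities (2.1) and Fact 2.5. It would be interesting to know for which other noise distributions a corrupted linear transformation can be estimated to arbitrary accuracy with a fixed exponent of the dimension.
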